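# Posterior Sampling with a Booster Solves Zero-Sum Markov Games from Policy Realizability Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for self-play in large Markov games (MGs) rest on a multi-agent complexity measure, on Bellman completeness, or on a class of models. We show that, in a simulator with resets, nothing of this kind is needed beyond what single-agent planning requires. We assume that a policy class contains the entropy-regularized Nash policy, and that a *booster* can estimate the optimal value of the single-agent problem obtained by freezing one player. A posterior sampling algorithm then finds an $\epsilon$-Nash equilibrium. Its number of calls is nearly linear in the logarithm of the class size, and polynomial in the horizon, the number of actions and $1/\epsilon$. If the regularized Nash $Q$-function is linear, a variant runs in polynomial time outside the booster. The method extends to correlated equilibria of general-sum MGs. Regularization is essential: under the same assumptions for the unregularized game, $2^{\Omega(\sqrt H)}$ calls are necessary at horizon $H$.

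## 1. Introduction

Multi-agent reinforcement learning (RL) has had its clearest successes in two-player zero-sum games, where a network is trained by self-play in a simulator (Silver et al., 2017; Perolat et al., 2022). A basic theoretical question is how much harder such a game is than the Markov decision process (MDP) that each player faces against a fixed opponent.

Jin et al. (2022), Huang et al. (2022) and Xiong et al. (2022) gave guarantees with general function approximation. They pair a main agent with an exploiter, or booster, which looks for weaknesses in the main agent's policy. The booster solves a single-agent problem, but the main agent needs more. In Xiong et al. (2022), the value class must be closed under a family of Bellman operators, and a decoupling coefficient defined over pairs of policies must be small. The resulting posterior is not known to be tractable. That paper leaves open both computational efficiency and the general-sum case.

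We ask whether the main agent needs such conditions once a booster is available. Our answer is that it only needs to be able to represent the solution. The contributions are as follows.

- We give a posterior sampling algorithm that learns an approximate Nash equilibrium whenever its prior gives enough mass to the regularized Nash policy (Theorem 1). No value class, model class, completeness, rank, eluder dimension or coverability is assumed. Each booster call returns one number.
- For value classes we obtain a logarithmic number of updates, and a polynomial-time reduction in the linear case (Corollary 2). These results extend to correlated equilibria of general-sum MGs (Theorem 3).
- We prove that the unregularized version of Theorem 1 is false, even for deterministic turn-based games with two actions (Theorem 4). We also show that the dependence on the class size is nearly optimal (Proposition 5).

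Our setting differs from that of Xiong et al. (2022). We allow resets to visited states, assume realizability for the regularized game, and bound the number of calls rather than regret. Our exponents are also large. The gain is that a polynomial bound holds for every game whose single-agent problems are tractable and whose solution is representable.

### 1.1 Related Works

For linear MGs, computationally efficient and nearly minimax optimal regret is now known (arXiv:2612.45316). Two results for general classes are close to ours. Foster et al. (2023) give conditions under which multi-agent statistical complexity reduces to single-agent complexity, assuming a realizable model class. Wang et al. (2023) use single-agent Bellman-Eluder dimensions, but assume completeness and restrict deviations to a given policy class. Our equilibrium guarantee is against all deviations.

Double oracle methods also reduce games to best responses (McMahan et al., 2003), but can take exponentially many iterations (Zhang and Sandholm, 2024). Hazan and Koren (2016) show that best-response oracles do not yield polylogarithmic time in matrix games. For MDPs with resets, Mhammedi et al. (2024) show that value realizability and coverability (Xie et al., 2023) suffice. We adapt their approach to build one example of a booster.

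The curvature supplied by regularization has been used for planning (Grill et al., 2019), for tabular policy optimization (Cen et al., 2021), and for fast offline rates under unilateral concentrability (Chen et al., 2026). We use it to keep errors from compounding over the horizon.

Several other ingredients have precedents. Training a policy on labels computed at selected states follows Ross et al. (2011) and Silver et al. (2017). Following the gap between upper and lower values resembles heuristic search value iteration (Smith and Simmons, 2004). Combining learning with downward self-reducibility is familiar in complexity theory (Impagliazzo and Wigderson, 2001; Klivans et al., 2013), where labels are exact. Our labels are approximate, and Theorem 4 shows that this difference matters. The general-sum extension uses the threat construction of Solan and Vieille (2002).

## 2. Problem Formulation

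Consider a zero-sum MG with horizon $H$, initial state $x^1$, a finite but arbitrarily large state space, and action sets of sizes $A,B\ge2$. The transitions $\mathbb P_h$ and the deterministic rewards $r^h(x,a,b)\in[0,1]$ are unknown. A *simulator call* specifies an action pair and a state $x$ already observed at step $h$. It returns the reward and an independent successor.

**Regularized stage games.** Fix $\tau>0$ with $\tau\ln(AB)\le1$, so that $\tau\le1$. Let $K(p)$ be the KL divergence of $p$ from the uniform distribution. For an $A\times B$ matrix $Q$ and mixed actions $p,q$, define

$$\phi_Q(p,q)=p^\top Qq-\tau K(p)+\tau K(q),\qquad \Gamma_Q(p,q)=\max_{p'}\phi_Q(p',q)-\min_{q'}\phi_Q(p,q').$$

The unique saddle point of $\phi_Q$ is denoted by $z(Q)$. For pairs, we write $\mathrm{KL}((p,q)\|(p',q'))=\mathrm{KL}(p\|p')+\mathrm{KL}(q\|q')$.

**Best response and Nash equilibrium.** For Markov policies $\mu,\nu$, define

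$$V_h^{\dagger,\nu}(x)=\max_p\phi_{Q_h^{\dagger,\nu}(x)}(p,\nu_h(x)),\qquad V_h^{\mu,\dagger}(x)=\min_q\phi_{Q_h^{\mu,\dagger}(x)}(\mu_h(x),q),$$

$$V_h^*(x)=\max_p\min_q\phi_{Q_h^*(x)}(p,q).$$

In each case $V_{H+1}=0$, and $Q_h(x)$ is the matrix $[r^h+\mathbb P_hV_{h+1}](x,\cdot,\cdot)$. The regularized Nash policy $\pi^*=(\mu^*,\nu^*)$ is given by $\pi_h^*(x)=z(Q_h^*(x))$. Backward induction gives

$$-H\le V^{\mu,\dagger}\le V^*\le V^{\dagger,\nu}\le2H,\qquad V^*,Q^*\in[0,H].\tag{2.1}$$

**Performance metric.** The gap of $\pi=(\mu,\nu)$ is $G_h^\pi=V_h^{\dagger,\nu}-V_h^{\mu,\dagger}$. Removing the penalties shows that the duality gap of $\pi$ in the original, unregularized game is at most

$$G_1^\pi(x^1)+\tau H\ln(AB).\tag{2.2}$$

**Booster.** An *$\eta$-booster* takes one player's Markov policy and an observed pair $(h,x)$. It returns the other player's best-response value to within $\eta$. Its errors may be adversarial. We write $\overline v_h(x)$ and $\underline v_h(x)$ for its estimates of $V_h^{\dagger,\nu}(x)$ and $V_h^{\mu,\dagger}(x)$, and set $\widehat G_h=\overline v_h-\underline v_h$. Both estimates are zero at step $H+1$.

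The booster thus performs value estimation in an entropy-regularized MDP. Any algorithm that finds a near-optimal policy for that MDP gives a booster by Monte Carlo evaluation. The failure probability of a randomized booster can be handled by a union bound.

### 2.1 Function Approximation

Let $p_0^{\max}$ and $p_0^{\min}$ be priors on the two players' Markov policies. Define

$$\kappa(\gamma)=\ln\frac1{p_0^{\max}\{\mu:\mu\ge e^{-\gamma}\mu^*\}}+\ln\frac1{p_0^{\min}\{\nu:\nu\ge e^{-\gamma}\nu^*\}},$$

where the inequalities hold at every step, state and action.

**Assumption 1 (Policy realizability).** $\kappa(\gamma)<\infty$ for the value of $\gamma$ in (3.1).

If finite classes $\Pi_1,\Pi_2$ contain $\mu^*,\nu^*$, uniform priors give $\kappa\le\ln(|\Pi_1||\Pi_2|)$. A class containing $Q^*$ or the true model induces policy classes that are no larger. Exact realizability is unnecessary: entrywise error $\gamma/(2AB)$ is absorbed by mixing each policy with the uniform policy at weight $\gamma/2$.

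## 3. Algorithm

### 3.1 Overview

In each round the main agent proposes a policy pair. The booster either certifies it or helps locate one state at which it can be corrected. Given $\epsilon,\delta\in(0,1)$, set

$$\eta=\min\Big\{\frac{\epsilon}{12H},\frac{\tau^3}{250H^4}\Big\},\qquad \gamma=\frac{\tau\eta}{5H^2},\qquad w=\tau\sqrt{\gamma/2},\qquad \lambda_h=10(H+1-h)\eta.\tag{3.1}$$

These choices give $5H\eta\le w\le\tau/2$.

> **Algorithm 1: Posterior Sampling with Descent**
>
> For $t=1,2,\dots$:
> 1. Form $\pi_t=(\mu_t,\nu_t)$ by (3.2).
> 2. Call the booster on $\pi_t$ at $x^1$. If $\widehat G_1(x^1)\le\lambda_1$, return $\pi_t$.
> 3. Set $(h_t,x_t,\widetilde Q_t)\leftarrow\mathrm{Descend}(\pi_t,1,x^1)$.
> 4. Record the label $(\widetilde p_t,\widetilde q_t)=z(\widetilde Q_t)$ at $(h_t,x_t)$.

### 3.2 The Main Agent

The max-player uses the posterior for the logarithmic loss:

$$p_t^{\max}(d\mu)\propto p_0^{\max}(d\mu)\prod_{s<t}\prod_a\mu_{h_s}(a|x_s)^{\widetilde p_s(a)},\qquad \mu_{t,h}(x)=\mathbb E_{\mu\sim p_t^{\max}}\,\mu_h(x).\tag{3.2}$$

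The min-player does the same with the labels $\widetilde q_s$. Executing $\mu_t$ amounts to drawing a fresh posterior sample at every step. There is no optimistic term.

### 3.3 The Booster Agent

The booster guides a search for a state that has a noticeable gap, but whose successors have smaller gaps. The $t$-th search uses

$$n_t=\big\lceil2H^2\eta^{-2}\ln(8ABHt^2/\delta)\big\rceil$$

samples per action pair.

> **Algorithm 2: Descend$(\pi,h,x)$**
>
> 1. For every $(a,b)$, draw $n_t$ successors $y$ of $(x,a,b)$. Call the booster on $\pi$ at each of them.
> 2. If some successor has $\widehat G_{h+1}(y)>\lambda_{h+1}$, set $(h,x)\leftarrow(h+1,y)$ and go to line 1.
> 3. Otherwise return $(h,x,\widetilde Q)$. Here $\widetilde Q(a,b)$ is $r^h(x,a,b)$ plus the average of $\frac12(\overline v_{h+1}(y)+\underline v_{h+1}(y))$ over the successors drawn for $(a,b)$.

Since $\widehat G_{H+1}=\lambda_{H+1}=0$, the search stops by step $H$.

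## 4. Sketch of the Main Ideas

### 4.1 Two Lemmas on Stage Games

The first lemma is a standard consequence of strong convexity. It says that an error in the payoffs causes only a quadratic error in the label.

**Lemma 1.** For any matrices $Q,Q'$, we have $\mathrm{KL}(z(Q)\|z(Q'))\le2\|Q-Q'\|_\infty^2/\tau^2$, where the norm is entrywise.

The second says that an exploitable pair has a loss at least linear in its gap.

**Lemma 2.** If the entries of $Q$ lie in an interval of length $2H$, then every pair $z$ satisfies $\Gamma_Q(z)\le(5H^2/\tau)\,\mathrm{KL}(z(Q)\|z)$.

### 4.2 The Descent Lemma

**Lemma 3.** With probability at least $1-\delta$, every call to Algorithm 2 with a pair $\pi=(\mu,\nu)$ returns $(h,x,\widetilde Q)$ such that, entrywise,

$$\widetilde Q-w\le Q_h^{\mu,\dagger}(x)\le Q_h^*(x)\le Q_h^{\dagger,\nu}(x)\le\widetilde Q+w.\tag{4.1}$$

If the booster had reported $\widehat G_h(x)>\lambda_h$ at the returned state, then also $\Gamma_{\widetilde Q}(\pi_h(x))>4\eta$.

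### 4.3 Connection to the Likelihood

The last condition of Lemma 3 always holds in Algorithm 1. By (2.1), (4.1) and $w\le1/2$, Lemma 2 applies to $\widetilde Q$. The three lemmas therefore give

$$\mathrm{KL}\big(z(\widetilde Q)\,\|\,\pi_h^*(x)\big)\le\gamma,\qquad \mathrm{KL}\big(z(\widetilde Q)\,\|\,\pi_h(x)\big)>4\gamma.\tag{4.2}$$

So the Nash policy predicts every label better than the main agent does. A posterior has bounded log-loss regret on any sequence of states, and so this can happen only a bounded number of times. The argument never compares two state distributions, which is why no decoupling coefficient appears.

### 4.4 More Intuition

The descent finds a local gap of order $\eta$, but it determines $Q^*$ only to within order $H\eta$. Without regularization, the error in the label can hide the mistake that the label should correct. Theorem 4 turns this into a lower bound.

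With regularization, the label error is of order $\eta^2$, while the main agent's loss is of order $\eta$. For polynomially small $\eta$, the loss dominates.

## 5. Main Results

### 5.1 Theoretical Guarantee

**Theorem 1 (Policy realizability suffices).** Suppose that Assumption 1 holds and an $\eta$-booster is available. Write $\kappa=\kappa(\gamma)$. With probability at least $1-\delta$, Algorithm 1 stops after at most $\kappa/\gamma$ updates and returns a Markov pair $\pi$ with $G_1^\pi(x^1)\le\epsilon$. The number of simulator and booster calls is

$$O\left(\frac{(1+\kappa)ABH^5}{\tau\eta^3}\,\ln\frac{(1+\kappa)ABH}{\tau\eta\delta}\right).$$

In particular, for $\tau=\epsilon/(H\ln(AB))$, it returns a $2\epsilon$-Nash equilibrium of the original game after $\widetilde O(1+\kappa)\cdot\mathrm{poly}(A,B,H,1/\epsilon)$ calls.

The main agent may instead maintain an estimate $\widehat Q$ and play $\pi_h(x)=z(\widehat Q_h(x))$. In running times we count the solution of one regularized matrix game, a convex problem, as one operation.

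**Corollary 2 (Value classes).** The same accuracy and confidence are attained with at most $M$ updates and $\widetilde O((1+M)ABH^3/\eta^2)$ calls in each of the following cases.

(a) $Q^*$ belongs to a finite class $\mathcal F$, and $M=\log_2|\mathcal F|$.

(b) $Q_h^*(x,a,b)=\langle\varphi_h(x,a,b),\theta^*\rangle$ for known features in $\mathbb R^d$, with $\|\varphi_h\|_2\le1$ and $\|\theta^*\|_2\le W$, and $M=W^2/w^2$.

In case (b), the time spent outside the booster is polynomial in $d,W,A,B,H,1/\tau,1/\epsilon$ and $\ln(1/\delta)$.

### 5.2 General-Sum Games

Consider $m\ge2$ players with rewards in $[0,1]$, at least two actions each, and $J$ joint actions. Let $MG_i$ be the zero-sum game in which player $i$ maximizes her reward and the others jointly minimize it.

A mediator privately recommends an action to each player at every step and observes the actions played. Its rule is an *$\epsilon$-correlated equilibrium* if no player can gain more than $\epsilon$ in unregularized reward by any history-dependent deviation.

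**Theorem 3 (General-sum MGs).** Set $\tau=\epsilon/(8H^2(3+\ln J))$, and use the parameters (3.1). Suppose that every $MG_i$ has an $\eta$-booster and satisfies (a) or (b) of Corollary 2 with bound $M$. With probability at least $1-2\delta$, an $\epsilon$-correlated equilibrium can be found with $\mathrm{poly}(m,M,J,H,1/\epsilon,\ln(1/\delta))$ calls. In case (b), the time outside the boosters is polynomial in these quantities and $d$.

### 5.3 Lower Bounds

**Theorem 4 (Regularization is necessary).** Let $\tau=0$. For every sufficiently large $n$, there is a family of deterministic turn-based MGs with two actions and $H=2n(2n+1)$ with the following properties.

1. A known class of size $2^n$ contains $Q^*$. Another contains a Markov pair that is a Nash equilibrium from every state.
2. For every algorithm making at most $(5/4)^n$ calls, there are a game in the family and a $3(2/3)^n$-booster for which the output has duality gap at least $1/4$ with probability at least $1/2$.

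**Proposition 5 (Dependence on the class).** For every $H\ge2$ and admissible $\tau$, there is a family with $A=B=2$ and $\kappa\le2^H\ln2$ for which finding a pair with unregularized gap below $1/2$, with probability $1/2$, takes $\Omega(2^H/\ln(H/\eta))$ calls in the worst case.

### 5.4 Interpretation of Theorem 1

Theorem 1 converts any single-agent planner into a game solver. Some such planner is unavoidable, since the game is an MDP when one player's actions have no effect. The following example gives a bound with no oracle.

**Proposition 6 (A booster without completeness).** Fix $\nu$ and $(h,x)$. Suppose that a known finite class $\mathcal G$, with values in $[-2H,2H]$, contains $V^{\dagger,\nu}$. Suppose also that

$$\sum_y\max_\mu\Pr\nolimits^{\mu,\nu}(x^k=y\mid x^h=x)\le C\qquad\text{for all }h\le k\le H.$$

Then $V_h^{\dagger,\nu}(x)$ can be estimated to within $\eta$, with probability at least $1-\delta$, using $\mathrm{poly}(C,A,B,H,1/\eta,\ln(|\mathcal G|/\delta))$ simulator calls. The same holds with the players exchanged.

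If these conditions hold for every booster query, Theorem 1 gives polynomial sample complexity. The class $\mathcal G$ may change from one query to the next.

The constant $C$ concerns one player at a time. For example, let the players descend a binary tree while they choose the same child, and enter an absorbing state otherwise. Then $C\le2$, whereas maximizing over both policies gives at least $2^{H-1}$.

## 6. Conclusion

With resets, solving a regularized zero-sum MG reduces to single-agent value estimation and online supervised learning of the equilibrium policy. The reduction places no condition on the dynamics, and it fails without regularization. We do not know whether resets can be avoided, what the best exponents are, or whether the dependence on $J$ in Theorem 3 can be removed.

## Appendix A. Proofs of the Lemmas

Write $z(Q)=(p_Q,q_Q)$, and let $v$ be the saddle value. The Gibbs variational identity gives $p_Q\propto\exp(Qq_Q/\tau)$ and $q_Q\propto\exp(-Q^\top p_Q/\tau)$, together with

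$$\phi_Q(p,q_Q)=v-\tau\mathrm{KL}(p\|p_Q),\qquad \phi_Q(p_Q,q)=v+\tau\mathrm{KL}(q\|q_Q).$$

The penalties cancel in $\phi_Q(p,q)-\phi_Q(p,q_Q)-\phi_Q(p_Q,q)+v$. Hence

$$\phi_Q(p,q)=v-\tau\mathrm{KL}(p\|p_Q)+\tau\mathrm{KL}(q\|q_Q)+(p-p_Q)^\top Q(q-q_Q).\tag{A.1}$$

**Proof of Lemma 1.** Let $z=(p,q)=z(Q)$ and $z'=(p',q')=z(Q')$. Put $E=Q-Q'$ and $S=\mathrm{KL}(z\|z')+\mathrm{KL}(z'\|z)$. By (A.1),

$$\phi_Q(p,q')-\phi_Q(p',q)=\tau\mathrm{KL}(z'\|z),\qquad \phi_{Q'}(p',q)-\phi_{Q'}(p,q')=\tau\mathrm{KL}(z\|z').$$

Adding these identities gives

$$\tau S=(p-p')^\top Eq'+p'^\top E(q'-q)\le\|E\|_\infty\big(\|p-p'\|_1+\|q-q'\|_1\big).$$

Pinsker's inequality gives $\|p-p'\|_1^2+\|q-q'\|_1^2\le S$. Thus $\tau S\le\|E\|_\infty\sqrt{2S}$, which proves the claim. ∎

**Proof of Lemma 2.** Let $z=(p,q)$. We may assume that both have full support, since otherwise the right side is infinite. The last term of (A.1) is unchanged when a constant is subtracted from $Q$. Therefore

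$$(p'-p_Q)^\top Q(q-q_Q)\le H\|p'-p_Q\|_1\|q-q_Q\|_1.$$

Applying Pinsker's inequality twice,

$$\begin{aligned}\max_{p'}\phi_Q(p',q)-v&\le\tau\mathrm{KL}(q\|q_Q)+\max_{s\ge0}\Big\{Hs\|q-q_Q\|_1-\frac{\tau s^2}2\Big\}\\&\le\tau\mathrm{KL}(q\|q_Q)+\frac{H^2}{\tau}\mathrm{KL}(q_Q\|q).\end{aligned}$$

To reverse the first divergence, we use

$$u\ln u-u+1\le\big(1+\max\{0,\ln u\}\big)(u-1-\ln u),\qquad u>0.$$

For $u\le1$, both sides and their first derivatives vanish at $1$, and the second derivatives satisfy $1/u\le1/u^2$. For $u=e^s\ge1$, the inequality is equivalent to $s^2\le2(e^s-1-s)$.

Apply it with $u=q(b)/q_Q(b)$ and average under $q_Q$. Since $q_Q(b)\ge e^{-2H/\tau}/B$,

$$\tau\mathrm{KL}(q\|q_Q)\le(\tau+2H+\tau\ln B)\,\mathrm{KL}(q_Q\|q)\le4H\,\mathrm{KL}(q_Q\|q).$$

Hence $\max_{p'}\phi_Q(p',q)-v\le(5H^2/\tau)\mathrm{KL}(q_Q\|q)$. Adding the symmetric bound for $p$ finishes the proof. ∎

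**Proof of Lemma 3.** Consider one execution of line 1 in the $t$-th search. The functions $V_{h+1}^{\dagger,\nu}$ and $V_{h+1}^{\mu,\dagger}$ are fixed before the samples are drawn, and each has a range of length at most $2H$. By Hoeffding's inequality, each sample mean is within $\eta$ of its expectation, except with probability $\delta/(4ABHt^2)$. A search involves at most $2ABH$ such means. The total failure probability is at most $\sum_t\delta/(2t^2)\le\delta$.

Assume that no failure occurs, and consider the returned state. Let $\overline Q$ and $\underline Q$ be the reward plus the sample means of $\overline v_{h+1}$ and $\underline v_{h+1}$. They are within $2\eta$ of $Q_h^{\dagger,\nu}(x)$ and $Q_h^{\mu,\dagger}(x)$, respectively.

The stopping rule gives $\overline Q-\underline Q\le\lambda_{h+1}$, and $\widetilde Q$ is their midpoint. With $w'=\lambda_{h+1}/2+2\eta$, it follows that

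$$Q_h^{\dagger,\nu}(x)\le\widetilde Q+w',\qquad Q_h^{\mu,\dagger}(x)\ge\widetilde Q-w'.$$

Since $w'\le5H\eta\le w$, this and (2.1) prove (4.1). The same two inequalities give

$$G_h^\pi(x)\le\Gamma_{\widetilde Q}(\pi_h(x))+2w'.$$

If $\widehat G_h(x)>\lambda_h$, then $G_h^\pi(x)>\lambda_h-2\eta$. Therefore $\Gamma_{\widetilde Q}(\pi_h(x))>\lambda_h-\lambda_{h+1}-6\eta=4\eta$. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 2

We work on the event of Lemma 3. The mixture, halving and perceptron arguments below are standard (Cesa-Bianchi and Lugosi, 2006).

**Proof of Theorem 1.** When the algorithm stops, $G_1^\pi(x^1)\le10H\eta+2\eta\le\epsilon$.

Suppose that it makes $T\ge1$ updates. Define

$$\ell_t(\mu)=\mathrm{KL}(\widetilde p_t\|\mu_{h_t}(x_t)),\qquad Z_t=\mathbb E_{\mu\sim p_0^{\max}}\exp\Big(-\sum_{s\le t}\ell_s(\mu)\Big).$$

The function $e^{-\ell_t(\mu)}$ is a constant times a weighted geometric mean of the entries of $\mu_{h_t}(x_t)$, so it is concave. Jensen's inequality gives

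$$Z_t/Z_{t-1}=\mathbb E_{\mu\sim p_t^{\max}}e^{-\ell_t(\mu)}\le e^{-\ell_t(\mu_t)}.$$

Every $\mu\ge e^{-\gamma}\mu^*$ satisfies $\ell_t(\mu)\le\ell_t(\mu^*)+\gamma$. Restricting the expectation in $Z_T$ to these policies yields

$$\sum_{t\le T}\ell_t(\mu_t)\le-\ln Z_T\le\ln\frac1{p_0^{\max}\{\mu\ge e^{-\gamma}\mu^*\}}+\sum_{t\le T}\ell_t(\mu^*)+\gamma T.$$

Add the corresponding inequality for the min-player and apply (4.2). This gives $4\gamma T<\kappa+3\gamma T$, so $T<\kappa/\gamma$.

Round $t$ uses $O(HABn_t)$ calls, which gives the stated total. The last assertion follows from (2.2). ∎

**Proof of Corollary 2.** Since $\pi_h(x)=z(\widehat Q_h(x))$, Lemma 1 and (4.2) give

$$\|\widetilde Q-\widehat Q_h(x)\|_\infty>\tau\sqrt{2\gamma}=2w.$$

Call an entry with $|\widetilde Q-\widehat Q_h(x)|>2w$ a *mistake*. By (4.1), $|\widetilde Q-Q_h^*(x)|\le w$ at that entry. It remains to bound the number of mistakes.

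(a) Let $\widehat Q$ be the pointwise median of the surviving functions. After a mistake, delete every function that differs from $\widetilde Q$ by more than $w$ at that entry. This keeps $Q^*$ and deletes at least half of the survivors.

(b) Let $\widehat Q=\langle\varphi,\theta\rangle$, starting from $\theta=0$. After a mistake with feature $\varphi$, let $s$ be the sign of $\widetilde Q-\widehat Q$ there, and add $sw\varphi$ to $\theta$. Since $s\langle\varphi,\theta^*-\theta\rangle>w$, the update decreases $\|\theta-\theta^*\|_2^2$ by more than $2w^2-w^2=w^2$. ∎

## Appendix C. Proof of Theorem 3

**The algorithm.** Keep one learner $\widehat Q_i$ from Corollary 2 for each $MG_i$, with induced pair $(\mu_i,\nu_i)$. Let $\sigma_h(x)$ be a correlated equilibrium of the stage game with payoffs $(\widehat Q_{i,h}(x))_i$, computed by linear programming.

In each pass, sample $N=\lceil2H^2\epsilon^{-1}\ln((mM+1)/\delta)\rceil$ trajectories of $\sigma$. From every visited $(h,x)$, run Algorithm 2 in every $MG_i$. If a returned matrix exhibits a mistake, update that learner and begin a new pass. Stop after a pass with no mistake. On the event of Lemma 3, there are at most $mM+1$ passes.

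The output mediator recommends actions from $\sigma$. Once a player $i$ disobeys, it recommends $\nu_i$ to the others for the rest of the game and tells player $i$ nothing.

**Good states.** Call $(h,x)$ *good* if, for all $i$ and entrywise,

$$|\widehat Q_{i,h}(x)-Q_{i,h}^*(x)|\le3w,\qquad Q_{i,h}^{\dagger,\nu_i}(x)\le\widehat Q_{i,h}(x)+3w.$$

A search that leaves its starting state produces a mistake, by Lemma 3 and the proof of Corollary 2. A search that stays and produces no mistake implies both inequalities for that $i$, by (4.1). Thus the last pass visits only good states.

Let $b$ be the expected number of bad states on a trajectory of $\sigma$. If $b>\epsilon/(2H)$, then $N$ trajectories all avoid bad states with probability at most $e^{-N\epsilon/(2H^2)}$. By a union bound over passes and Lemma 3, the output has $b\le\epsilon/(2H)$ with probability at least $1-2\delta$.

**Incentives.** Fix $i$ and drop it from the notation. Let $U_h$ and $u_h$ be the unregularized minimax action-value and value functions of $MG_i$. Put

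$$\rho=3w+\tau H\ln J\le\epsilon/(8H).$$

At a good state, $|\widehat Q_h-U_h|\le\rho$. Also, the payoff from a joint action followed by punishment is at most $\widehat Q_h+\rho$.

Since $\sigma$ is a correlated equilibrium of the stage game, at a good state

$$\mathbb E_\sigma\widehat Q_h\ge\max_{a_i}\widehat Q_h(a_i,\sigma_{-i})\ge u_h-\rho.$$

So $\mathbb E_\sigma U_h\ge u_h-2\rho$ at good states, and $\mathbb E_\sigma U_h\ge u_h-H$ everywhere. Telescoping shows that the unregularized payoff from obedience satisfies

$$Q_h^\sigma(x,\mathbf a)\ge U_h(x,\mathbf a)-2H\rho-H\,\mathbb E_\sigma[\text{number of later bad states}\mid x,\mathbf a].$$

Couple a deviating play with an obedient play until the first deviation. If that occurs at a bad state, the gain is at most $H$. If it occurs at a good state, with recommendation $\mathbf a$ and action $a_i'$, the conditional gain is at most

$$\widehat Q_h(a_i',\mathbf a_{-i})-\widehat Q_h(\mathbf a)+2\rho+2H\rho+H\,\mathbb E_\sigma[\text{number of later bad states}\mid x,\mathbf a].$$

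The first difference has nonpositive expectation given the player's information. The total expected gain is therefore at most $4H\rho+Hb\le\epsilon$. ∎

## Appendix D. Proofs of the Lower Bounds

**Proof of Theorem 4.** We use signed rewards in $[-1/2,1/2]$. Adding $1/2$ to every reward changes no gap.

*The game.* Draw a table $\beta:\{0,1\}^n\to\{0,1\}$ and a password $\omega\in\{0,1\}^n$ independently and uniformly. Levels $k=n,\dots,1$ are played in this order, with stakes $s_k=\frac12(3/2)^{k-n}$. Thus

$$\tfrac12\sum_{j<k}s_j=s_k-s_1,\qquad \sum_ks_k\le\tfrac32.\tag{D.1}$$

Each level has two rounds, and each player is the defender in one of them. In a round, the attacker spells a challenge $y\in\{0,1\}^n$. The defender answers with one bit and then spells a word of $n$ bits. There are three outcomes.

- If the answer equals $\beta(y)$, the next round begins.
- If the answer is wrong and the word is $\omega$, the game enters an absorbing state with no further payments.
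- Otherwise the defender pays $s_k$, and the next round begins.

A round's first state records only the round. Until the answer, the state also records the challenge so far. During the word, it records only the round, whether the answer was right, and the prefix spelled so far.

By induction, every round starts at value zero. The value is also zero after either answer, because the password is available. Hence $Q^*$ depends only on $\omega$, and so does a greedy policy pair with fixed tie-breaking. This proves the first property.

*An ideal run.* Let $MG^0$ be the same game with no valid password. Run the algorithm on $MG^0$, answering booster queries with the exact values rounded to multiples of $s_1$. This run is independent of $\omega$. Let $N=\lfloor(5/4)^n\rfloor$.

Call a policy *weak* if, in every round that it defends, it answers some challenge wrongly with probability at least $1/2$. A policy that violates this condition in a given round determines $\beta$.

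Fix the algorithm's random bits. For large $n$, each call has at most $2^n$ possible replies, so there are at most $2^{n(N+1)}$ transcripts of length at most $N$. Each transcript determines at most two queried or output policies. Therefore at most $2n\,2^{n(N+1)}$ of the $2^{2^n}$ tables lead to a policy that is not weak. With probability $1-o(1)$, all queried and output policies are weak.

Set $\xi=s_1/(3n)$. For each query, consider the words that the frozen player would spell after a wrong answer in each remaining round. For a word already in progress, start from the queried prefix. This gives at most $n$ distributions, all independent of $\omega$. Treat the two output policies as two more queries at $x^1$.

By Markov's inequality, the probability that any of these distributions gives $\omega$ mass above $\xi$ is at most

$$(N+2)\,n\,2^{-n}/\xi=4n^2(N+2)(3/4)^n=o(1).$$

The probability that a simulator call completes $\omega$ is at most $N2^{-n}=o(1)$. Assume from now on that none of these exceptional events occurs.

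*The ideal replies are valid in the true game.* Fix a query, and let $MG^1$ be the game in which only the responder's password works. The frozen player spells $\omega$ after a wrong answer with probability at most $n\xi$. Total payoffs lie in $[-3/2,3/2]$. So the best-response values in the true game and in $MG^1$ differ by at most $3n\xi=s_1$.

Suppose that the responder uses the password at level $k$ of $MG^1$, receiving zero from then on. In $MG^0$ she could instead pay $s_k$, answer all later challenges correctly, and attack the weak policy at every lower level. By (D.1), this earns at least

$$-s_k+\tfrac12\sum_{j<k}s_j=-s_1.$$

The password can be used only once, so the best-response values of $MG^1$ and $MG^0$ differ by at most $s_1$. After rounding, the ideal reply has error at most $3s_1\le3(2/3)^n$ in the true game.

Define the booster to give the ideal reply whenever that reply is valid, and the exact value otherwise. With probability $1-o(1)$, the true run equals the ideal run. On that event, a best response to either output policy earns at least $s_n/2-s_1\ge1/8$. The duality gap is then at least $1/4$. Averaging over $(\beta,\omega)$ gives a fixed game as claimed. ∎

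**Proof of Proposition 5.** The min-player spells $y\in\{0,1\}^{H-1}$. The max-player then earns one if she answers $\beta(y)$, and zero otherwise. There are $L=2^{2^{H-1}}$ tables $\beta$. Drawing a table uniformly and taking its regularized equilibrium defines priors with $\kappa\le2\ln L=2^H\ln2$.

A pair with unregularized gap below $1/2$ answers every $y$ correctly with probability above $1/2$, so it determines $\beta$. Let the booster round to multiples of $\eta$. Each call then has $O(H/\eta)$ possible replies, so $N$ calls succeed with probability at most $O(H/\eta)^N/L$ on a uniform table. The bound follows. ∎

## Appendix E. Proof of Proposition 6

Set $\alpha=\eta/(8H)$, $\xi=\eta/(16H^2)$ and $L=\lfloor2C/\xi\rfloor+1$. For $g\in\mathcal G$, with $g_{H+1}=0$, write $Q_k^g=r^k+\mathbb P_kg_{k+1}$. Its residual at $y$ is

$$g_k(y)-\max_p\phi_{Q_k^g(y)}(p,\nu_k(y)).$$

Let $S_k(g)$ be the set of states where the absolute residual exceeds $2\alpha$.

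Run $HL$ phases. In each phase, fix a surviving $g$ that maximizes $g_h(x)$, and generate $N=\lceil2L\xi^{-1}\ln(2H^2L|\mathcal G|/\delta)\rceil$ trajectories from $x$ against $\nu$. At each visited state $y$, do the following.

1. Use fresh successors to estimate all the matrices $Q_k^{g'}(y)$, for $g'\in\mathcal G$, to within $\alpha$.
2. Delete each $g'$ whose estimated absolute residual exceeds $\alpha$.
3. Play the maximizing $p$ for the estimated matrix of $g$.

Return $g_h(x)$ from the last phase.

By Hoeffding's inequality, polynomially many samples make the failure probability of each visit at most $\min\{\alpha/(6H),\delta/(2H^2LN)\}$. So with probability at least $1-\delta/2$, the true function is never deleted, and every visit to $S_k(g')$ deletes $g'$.

Within a phase, the actions follow a Markov policy $\mu$, obtained by averaging over the fresh samples. Let $d_k$ be its state distribution. By the choice of $N$, with probability at least $1-\delta/2$, every phase visits every set $S_k(g')$ that has $d_k(S_k(g'))>\xi/(2L)$. Assume both events.

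Concavity of $\phi$ in $p$ shows that $\mu_k(y)$ is $3\alpha$-optimal for $Q_k^g(y)$ against $\nu_k(y)$. Hence $g_k(y)-\phi_{Q_k^g(y)}(\mu_k(y),\nu_k(y))$ is at most $5\alpha$ outside $S_k(g)$, and at most $6H$ everywhere. Telescoping gives

$$0\le g_h(x)-V_h^{\dagger,\nu}(x)\le5H\alpha+6H\sum_kd_k(S_k(g)).$$

If the middle quantity exceeds $\eta$, then $d_k(S_k(g))>\xi$ for some $k$.

Suppose that this happens in every phase. Then $L$ phases share the same $k$. Number their distributions and sets in order as $d^j,S^j$. We have $d^j(S^j)>\xi$, and $d^j(S^l)\le\xi/(2L)$ for $l>j$. The sets $S^j\setminus\bigcup_{l>j}S^l$ are disjoint, so

$$C\ge\sum_{j\le L}d^j\Big(S^j\setminus\bigcup_{l>j}S^l\Big)\ge L\xi/2>C,$$

a contradiction. Thus some phase has error at most $\eta$. The selected values never increase and never fall below the true value, so the last one also has error at most $\eta$. The argument for the min-player is symmetric. ∎
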